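# Paying for What the Follower Knows: Stackelberg Learning with Hidden Actions or Hidden Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A business that pays a partner to work with its agent rarely sees everything the partner does or wants. Existing guarantees for Stackelberg Markov games with payment assume that it sees both, and they cover general dynamics only when rewards are aligned. We ask which of these assumptions are needed. Our main result concerns cooperative games in which the follower's actions are never observed. Payments that depend only on the state give regret $\tilde O(H^3|S|\sqrt{|A|T})$, with no dependence on the number of follower actions. We then study general-sum games in which the follower's rewards are never observed. If commitments may use memory and signals within an episode, a polynomial-time leader attains the minimax rate $\tilde\Theta(\sqrt{H|S||A||B|T})$ for large $T$. Its regret is logarithmic in $T$ when its own rewards are noiseless, even though the transitions are stochastic and unknown.

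## 1 Introduction

A company that deploys an agent to work with a customer, or with another company's agent, often knows less than its partner. The partner may have more options than the company could list, and may use them out of sight. It also has little reason to disclose what those options are worth to it.

Yan and Zhang [2025] model such a partnership as a Stackelberg Markov game. A leader commits to a policy and to payments, and a follower best responds. In cooperative games, they show that learning can take exponentially many episodes without payment, while paying out exploration bonuses gives $\sqrt T$ regret. In general-sum games, they show that planning is NP-hard. Their leader observes the follower's actions and rewards, and they name both assumptions as limitations.

Their algorithm pays the follower to take part in a search over joint actions. A best-responding follower, however, already knows the game. This leads to our question: can payment buy the use of that knowledge, so that the leader has less to observe and less to learn?

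| | Actions observed | Actions hidden, $B$ unrestricted |
|---|---|---|
| Cooperative | ✓ [Yan and Zhang, 2025] | **✓ (Theorem 4.1)** |
| General-sum | **✓ with memory (Theorem 5.2)**; ✗ Markov (Proposition 5.1) | ✗ for bounded contracts [Zhu et al., 2023] |

Table 1: Settings with payment in which an efficient learner attains $\tilde O(\sqrt T)$ regret.

**Contributions:** Table 1 places our results among the known ones.

1. We first solve the hidden-action problem for cooperative games. The regret does not depend on the follower's action set $B$. A paid follower is therefore more useful than an unpaid one, with whom learning can be exponentially slow. For large $B$ it is also more useful than an obedient one, whose actions the leader would have to explore.
2. Next, we show that every general-sum game with $|B|\ge2$ can be learned in polynomial time without observing the follower's rewards. The learner uses memory within an episode, and it competes with the best commitment of that kind.
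3. Finally, we show that the leading term of this second bound is optimal up to logarithms. Unless NP = RP, no efficient learner restricted to Markov commitments has a comparable guarantee.

## 2 Formulation

### 2.1 Stackelberg Markov Game

We use the model of Yan and Zhang [2025], with rewards rescaled to $[0,1]$. The state space is layered, $S=S_1\cup\dots\cup S_H$, and $|S|$ counts all layers. Play starts in $S_1=\{s_1\}$. It ends in the single state of $S_{H+1}$, where all value functions are zero.

The leader and follower have finite action sets $A$ and $B$. Playing $(a,b)$ at $s$ draws a state of the next layer from $P(s,a,b)$. Independently, it yields rewards in $[0,1]$ with means $r^L(s,a,b)$ and $r^F(s,a,b)$. We write $P(s,a,b)V$ for the expectation of $V$ at the next state. The leader knows none of $P,r^L,r^F$.

In each of $T$ episodes, the leader commits to a policy and to payments $x_1,\dots,x_H\ge0$, made along the realized trajectory. The follower maximizes $\mathbb E\sum_h(r^F+x_h)$ and breaks ties arbitrarily. The leader's payoff is $\mathbb E\sum_h(r^L-\kappa x_h)$, where $\kappa\ge0$ is known.

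**Markov Commitments:** These consist of a policy $\pi:S\to\Delta(A)$ and a payment $x(s,a,b)$. This is the class studied by Yan and Zhang.

**Commitments with Memory:** At each step, the leader draws a signal and an action from a finite distribution that depends on the public history. The follower sees the signal and then acts. Both actions and the next state become public. Payments are functions of the public history, which does not include rewards.

**Definition 2.1.** *Let $\mathrm{OPT}$ be the supremum of the leader's payoff over commitments with memory and best responses to them. The regret $\mathcal R(T)$ is $T\cdot\mathrm{OPT}$ minus the leader's expected total payoff.*

This benchmark is at least the Markov benchmark of Yan and Zhang. In a cooperative game, $r^L=r^F=r$, and both benchmarks equal the optimal joint value $V^*(s_1)$.

### 2.2 Information Settings

**Hidden Actions:** The leader sees only the states and its own actions and rewards. It need not know $B$.

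**Hidden Rewards:** The leader also sees the follower's actions, but never the follower's rewards.

## 3 Related Works

Our work draws on two lines of research: learning with unobserved actions, and computing and learning commitments with payment.

**Learning with Unobserved Actions:** Kao et al. [2022] study cooperative games in which the leader does not see the follower. Both players run prescribed learning algorithms, and the regret grows with $\sqrt{|B|}$. Zhao et al. [2023] study an omniscient follower in one-step cooperative games without payment.

Wu et al. [2024] learn contracts on state transitions with $\sqrt T$ regret. Their principal takes no actions, observes the agent's action after each step, knows its costs, and relies on regularity assumptions. With misaligned interests and unrestricted hidden actions, Zhu et al. [2023] prove regret $\Omega(T^{1-1/(m+2)})$ for bounded contracts on $m$ outcomes.

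**Commitments with Payment:** Sauerberg and Oesterheld [2024] compute one-shot commitments with payments and signals. Planning with promised utilities goes back at least to Spear and Srivastava [1987]. Letchford et al. [2012], Gan et al. [2023] and Bollini et al. [2024] compute history-dependent commitments in this way, and our planner adapts their approach. Gan et al. also obtain $\tilde O(T^{2/3})$ regret with an agent who follows a centralized protocol.

Payments are used to learn preferences in bandits by Scheid et al. [2024], in normal-form games by B. Zhang et al. [2025], and in ergodic MDPs by Helou [2026]. We also use them to learn the dynamics, following the classical idea of eliciting probabilities through bets [Savage, 1971].

**Techniques from Reinforcement Learning:** We use potential-based shaping [Ng et al., 1999], the $(1+1/H)$ recursion of Jin et al. [2018], the stages of Z. Zhang et al. [2020], and the known states of Kearns and Singh [2002].

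## 4 Learning in Cooperative Games with Hidden Actions

Can a leader pay for exploration when it cannot see what is being explored? This section shows that it can. The proofs are in Appendix A.

Define the monotone operator
$$\mathcal T_{s,a}V=\max_b\,[\,r(s,a,b)+P(s,a,b)V\,].$$
Then $Q^*(s,a)=\mathcal T_{s,a}V^*$ and $V^*(s)=\max_aQ^*(s,a)$. Our leader uses a deterministic Markov policy $\pi$ and a state payment $x(s)$. The follower's optimal value is then
$$U(s)=x(s)+\mathcal T_{s,\pi(s)}U.$$
We allow the follower to make errors. It is *$\zeta$-rational* if every action it plays attains the maximum in $\mathcal T_{s,\pi(s)}U$ to within $\zeta$. A best response is $0$-rational.

### 4.1 Payment as a Value Guarantee

The leader cannot count visits to $(s,a,b)$, so it cannot pay a bonus on that triple. Moreover, the follower's value at $s$ changes whenever later payments change. If this value falls unnoticed, the follower avoids $s$, and the leader never learns to try another action there. One could pay the full width of a confidence interval at each state. But that width includes all later payments, so the resulting bound doubles at every step.

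We instead *guarantee* the follower a chosen value function $V$. Under the payment $x(s)=V(s)-\mathcal T_{s,\pi(s)}V$, the follower's value is exactly $V$. It therefore performs the maximization over $b$ that Q-learning requires. This payment is nonnegative whenever $V$ is optimistic, in the sense that $V(s)\ge\mathcal T_{s,a}V$.

The leader does not know $\mathcal T$, so it substitutes a lower confidence bound $L$ and overpays. Overpayment distorts the follower's choices at earlier steps, which weakens the estimates made there. The heart of the proof is that this feedback grows by only a factor $1+1/H$ per step.

### 4.2 Regret Guarantees

The algorithm stores its samples in streams. Each stream is cut into consecutive *stages* of lengths $m_1=H$ and $m_{j+1}=\lfloor(1+1/H)m_j\rfloor$. Let $\iota=\log(3H|S||A|T^2)$.

**Algorithm 1: Value-Guarantee Q-learning (VGQ)**

Initialize $\bar Q(s,a)=H-h+1$ and $L(s)=0$ for $s\in S_h$. Give every state and every pair $(s,a)$ an empty stream. In each episode:

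1. Set $\pi(s)=\arg\max_a\bar Q(s,a)$, with fixed tie-breaking, and $\bar V(s)=\bar Q(s,\pi(s))$. Commit to $\pi$ and to $x(s)=\max\{0,\bar V(s)-L(s)\}$. Observe the states $s_h$ and rewards $R_h$.
2. For each $h$, append $R_h+\bar V(s_{h+1})$ to the stream of $s_h$. If this completes a stage of length $m$ and mean $\hat y$, set
$$L(s_h)=\max\{0,\ \hat y-H\sqrt{\iota/m}\}.$$
3. For each $h$, append $G_h=\sum_{j\ge h}R_j+\sum_{j>h}x(s_j)$ to the stream of $(s_h,a_h)$. If this completes a stage of length $m$ and mean $\hat G$:
   - set $\bar Q(s_h,a_h)\leftarrow\min\{\bar Q(s_h,a_h),\ \hat G+H^2\sqrt{\iota/m}+H\zeta\}$;
   - for $s_h$ and every state of $S_{h-1}$, start a new state stream and reset $L$ to $0$.

**Theorem 4.1.** *In every cooperative game with hidden actions and a $\zeta$-rational follower, VGQ has regret*
$$\mathcal R(T)=O\Big((1+\kappa)\big(H^3|S|\sqrt{|A|T}\,\iota+H^2\zeta T\big)\Big).$$
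*It runs in time $\mathrm{poly}(|S|,|A|,T)$.*

With observed actions, Yan and Zhang obtain a bound of order $H^{3/2}|S|\sqrt{|A||B|T}$. At the price of a factor $H^{3/2}$, Theorem 4.1 removes both the observation and the dependence on $|B|$. For $\zeta=0$, its dependence on $|A|$ and $T$ is optimal up to logarithms, by the lower bound for bandits [Auer et al., 2002].

Since $B$ is arbitrary, the follower may be a coordinated team. It may also receive a fresh private observation at each step, because a map from observations to moves is just another action.

The theorem also applies to *upfront payment*, where the leader is charged $\kappa\sum_sx(s)$ in every episode, whichever states are visited.

**Corollary 4.2.** *With hidden actions, a best-responding follower and upfront payment, regret $\tilde O((1+\kappa)H^3|S|\sqrt{|A|}\,T^{2/3})$ is attainable.*

## 5 Learning in General-sum Games with Hidden Rewards

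We now let the rewards be arbitrary, and ask whether seeing the follower's actions is enough for efficient learning. The proofs are in Appendix B.

### 5.1 Hardness Results

Yan and Zhang [2025, Corollary A.4] argue that no efficient no-regret learner exists. Their reduction starts from PARTITION. Once rewards are scaled to a bounded range, its gap can be exponentially small, so it does not by itself exclude $\sqrt T$ regret. The next result supplies a polynomial gap for Markov commitments. Like the hardness result of Gan et al. [2022] for persuasion, it uses independent sets.

**Proposition 5.1.** *Fix $\kappa,\eta>0$. Unless NP = RP, no polynomial-time learner using only Markov commitments has regret $\mathrm{poly}(|S|,|A|,|B|)\,T^{1-\eta}$ against the best Markov commitment. This holds even for known games with $H=3$.*

### 5.2 Positive Results

Memory removes this obstacle, and it also lets the leader ask questions. The leader offers two continuations, and the follower selects one with its first action. One continuation can include a bet that pays when a given transition occurs. Bisection on the price then reveals the probability of that transition, even if it is never observed.

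**Algorithm 2: Elicit then Plan**

1. Use such comparisons to estimate $P$ and the follower's preferences to inverse-polynomial accuracy (Lemma B.2).
2. In each later episode, form upper confidence bounds $\ell$ on $r^L$. Solve a linear program over promised utilities for the reward $\ell$, and commit to its solution (Lemma B.3).

**Theorem 5.2.** *Suppose $|B|\ge2$ and the leader's reward noise is $\sigma$-sub-Gaussian, with $\sigma$ known. Let $\iota'=\iota+\log|B|$. In every general-sum game with hidden rewards, Algorithm 2 runs in time $\mathrm{poly}(|S|,|A|,|B|,T)$ and has regret*
$$\mathcal R(T)=O\Big(\sigma\sqrt{H|S||A||B|T\iota'}+(1+\kappa)H|S|^2|A||B|\,\iota'\Big).$$

**Proposition 5.3.** *Let $H,|B|\ge2$, $|S|=1+(H-1)w$ and $T\ge w|A||B|$. Every learner has regret $\Omega(\sqrt{H|S||A||B|T})$ on some game with Bernoulli leader rewards.*

Unknown dynamics and conflicting interests thus cost only $\log T$. A leader who controlled both players would have to learn the dynamics from samples, and would suffer $\Omega(\sqrt{H^2|S||A||B|T})$ in the worst case [Domingues et al., 2021].

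## 6 Discussion

In both of our settings, payment gives the leader the use of the follower's knowledge. With aligned rewards, the follower solves a maximization that the leader cannot see. With visible actions, its choices reveal the model.

**Future Work:** We do not know whether the factor $|S|$ in Theorem 4.1 can be reduced to $\sqrt{|S|}$ while the dependence on $H$ stays polynomial. Extending value guarantees to function approximation is also open.

**Limitations:** As in the model of Yan and Zhang, the follower optimizes each episode separately and does not try to mislead the learner across episodes. Theorem 5.2 assumes exact best responses and a visible choice by the follower at the first step. Its learner also uses a larger class of commitments than theirs.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
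- M. Bollini, F. Bacchiocchi, M. Castiglioni, A. Marchesi, N. Gatti. Contracting with a reinforcement learning agent by playing trick or treat. arXiv:2410.13520, 2024.
- O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*, 2021.
- J. Gan, R. Majumdar, G. Radanovic, A. Singla. Bayesian persuasion in sequential decision-making. *AAAI*, 2022.
- J. Gan, R. Majumdar, D. Mandal, G. Radanovic. Stochastic principal-agent problems: Efficient computation and learning. arXiv:2306.03832, 2023.
- N. Helou. Microeconomic foundations of multi-agent learning. arXiv:2601.03451, 2026.
- C. Jin, Z. Allen-Zhu, S. Bubeck, M. Jordan. Is Q-learning provably efficient? *NeurIPS*, 2018.
- H. Kao, C.-Y. Wei, V. Subramanian. Decentralized cooperative reinforcement learning with hierarchical information structure. *ALT*, 2022.
- M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
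- J. Letchford, L. MacDermed, V. Conitzer, R. Parr, C. Isbell. Computing optimal strategies to commit to in stochastic games. *AAAI*, 2012.
- A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. *ICML*, 1999.
- N. Sauerberg, C. Oesterheld. Computing optimal commitments to strategies and outcome-conditional utility transfers. *AAMAS*, 2024.
- L. Savage. Elicitation of personal probabilities and expectations. *JASA*, 1971.
- A. Scheid et al. Incentivized learning in principal-agent bandit games. *ICML*, 2024.
- S. Spear, S. Srivastava. On repeated moral hazard with discounting. *Review of Economic Studies*, 1987.
- J. Wu, S. Chen, M. Wang, H. Wang, H. Xu. Contractual reinforcement learning: Pulling arms with invisible hands. arXiv:2407.01458, 2024.
- T. Yan, C. Zhang. Stackelberg learning with outcome-based payment. *NeurIPS*, 2025.
- B. H. Zhang, T. Lin, Y. Chen, T. Sandholm. Learning a game by paying the agents. arXiv:2503.01976, 2025.
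- Z. Zhang, Y. Zhou, X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*, 2020.
- G. Zhao, B. Zhu, J. Jiao, M. Jordan. Online learning in Stackelberg games with an omniscient follower. *ICML*, 2023.
- B. Zhu, S. Bates, Z. Yang, Y. Wang, J. Jiao, M. Jordan. The sample complexity of online contract design. *EC*, 2023.

## A Proofs for Cooperative Games with Hidden Actions

### A.1 Stages and Concentration

Consider numbers $c_1,\dots,c_N$ attached to the positions of a stream. For $i$ in stage $j\ge2$, let $\langle c\rangle_i$ be the mean of $c$ over stage $j-1$, and let $w_i=m_{j-1}^{-1/2}$. For $i$ in stage 1, let $\langle c\rangle_i=0$ and $w_i=1$.

**Lemma A.1.** *If $c\ge0$, then $\sum_i\langle c\rangle_i\le(1+1/H)\sum_ic_i$. Also $\sum_iw_i\le5\sqrt{HN}$. A stream of length at most $T$ completes at most $J=O(H\iota)$ stages.*

*Proof.* The first claim follows from $m_j\le(1+1/H)m_{j-1}$. Since $m_j\ge H$, we also have $m_{j+1}\ge(1+\frac1{2H})m_j$, which gives the third. For $i$ in stage $j\ge2$, this growth gives
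$$i\le m_1+\dots+m_j\le(2H+1)m_j\le6Hm_{j-1}.$$
Hence $w_i\le\sqrt{6H/i}$, which also holds in stage 1. Summing proves the second claim. □

Superscript $k$ denotes episode $k$. Let $\mathcal F_h^k$ be the full history through both actions at step $h$ of episode $k$. Put $F_h^k=\mathcal T_{s,a}U^k$ for $(s,a)=(s_h^k,a_h^k)$. Each follower action loses between $0$ and $\zeta$ against $U^k$, so telescoping gives
$$F_h^k-H\zeta\le\mathbb E[G_h^k\mid\mathcal F_h^k]\le F_h^k.\tag{1}$$

Payments lie in $[0,H]$. The samples in a stream therefore lie in $[0,Z]$, with $Z=H$ for state streams and $Z=H^2$ for pair streams. Call a completed stage of length $m$ *bad* if its mean differs by more than $Z\sqrt{\iota/m}$ from the mean of its samples' conditional expectations given $\mathcal F_h^k$.

A stream receives at most one sample per episode, and $\mathcal F_h^k$ determines which stage receives it. By the Azuma–Hoeffding inequality, a given stage is bad with probability at most $2e^{-2\iota}$. There are at most $2|S||A|T^2$ possible stages, so some stage is bad with probability at most $(HT)^{-2}$.

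Let $T'$ be the first episode that completes a bad stage, or $T$ if there is none. The event $\{k\le T'\}$ is determined before episode $k$. Each episode has regret at most $(1+\kappa)H^2$, so episodes after $T'$ contribute at most $1+\kappa$ in expectation. **All sums over $k$ in this appendix run over $k\le T'$.**

### A.2 Regret Analysis

The first lemma shows that the guarantee holds at every state, visited or not.

**Lemma A.2.** *For $k\le T'$, we have $U^k\ge\bar V^k\ge V^*$ and $x^k=\bar V^k-L^k$.*

*Proof.* While a stream of $s\in S_h$ is active, neither $\pi(s)$ nor $\bar V$ on $S_{h+1}$ changes. Each sample in the current stream thus has conditional mean at most $\mathcal T_{s,\pi^k(s)}\bar V^k$. Therefore
$$L^k(s)\le\mathcal T_{s,\pi^k(s)}\bar V^k.\tag{2}$$
If $U^k\ge\bar V^k$ on $S_{h+1}$, then for $s\in S_h$,
$$U^k(s)\ge\bar V^k(s)-L^k(s)+\mathcal T_{s,\pi^k(s)}\bar V^k\ge\bar V^k(s).$$
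Backward induction gives $U^k\ge\bar V^k$.

Next we show that $\bar Q^k(s,a)\ge\mathcal T_{s,a}\bar V^k$. This is clear if $\bar Q^k(s,a)$ has its initial value. Otherwise, by (1), it is at least a mean of terms $\mathcal T_{s,a}U^i$ with $i<k$. The claim follows because $U^i\ge\bar V^i\ge\bar V^k$, as $\bar V$ never increases.

Backward induction now gives $\bar V^k\ge V^*$. Together with (2), the claim also gives $\bar V^k\ge L^k$, so the payment is not truncated. □

Let $D^k=U^k-\bar V^k\ge0$ be the overpayment, and let $\mathcal D_h=\mathbb E\sum_kD^k(s_h^k)$.

**Lemma A.3.** *For every $h$, $\mathcal D_h=O(H^2|S|\sqrt{|A|T}\,\iota+H\zeta T)$.*

*Proof.* Fix $h$, and let $(s,a,b)$ be the triple at step $h$ of episode $k$. Define
$$o_k=P(s,a,b)D^k,\qquad g_k=\mathcal T_{s,a}\bar V^k-r(s,a,b)-P(s,a,b)\bar V^k\ge0.$$
Thus $g_k$ measures how far the follower is from being greedy for $\bar V^k$. By Lemma A.2 and $\zeta$-rationality,
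$$\mathcal T_{s,a}\bar V^k\le F_h^k\le r(s,a,b)+P(s,a,b)U^k+\zeta=\mathcal T_{s,a}\bar V^k-g_k+o_k+\zeta.\tag{3}$$
In particular, $g_k\le o_k+\zeta$.

A sample from episode $i$ in the current stream of $s$ has conditional mean $\mathcal T_{s,a}\bar V^k-g_i$. With $\langle\cdot\rangle$ and $w$ referring to that stream,
$$\mathcal T_{s,a}\bar V^k-L^k(s)\le\langle g\rangle_k+2H\sqrt\iota\,w_k.$$
In the first stage, this holds because the left side is at most $H$. Lemma A.2 gives $D^k(s)=F_h^k-L^k(s)$. Combining with (3),
$$D^k(s)\le o_k+\zeta+\big(\langle g\rangle_k-g_k\big)+2H\sqrt\iota\,w_k.$$

The distortion enters twice, with opposite signs. Summing over each stream with Lemma A.1,
$$\sum_k(\langle g\rangle_k-g_k)\le\frac1H\sum_kg_k\le\frac1H\sum_k(o_k+\zeta).$$

A state of $S_h$ has at most $1+J|A|(1+|S_{h+1}|)$ streams. The layer therefore has at most $3J|A||S_h||S_{h+1}|$ state streams, of total length at most $T$. By Lemma A.1 and Cauchy–Schwarz, the terms $2H\sqrt\iota\,w_k$ sum to at most
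$$\Gamma_h=O\big(H^2\iota\sqrt{|S_h||S_{h+1}||A|T}\big).$$
Since $\mathbb E\sum_ko_k=\mathcal D_{h+1}$, we obtain
$$\mathcal D_h\le(1+1/H)(\mathcal D_{h+1}+\zeta T)+\Gamma_h.$$
Unroll this from $\mathcal D_{H+1}=0$, using $(1+1/H)^H\le e$ and $\sum_h\sqrt{|S_h||S_{h+1}|}\le|S|+1$. □

Let $Y_h=\mathbb E\sum_k\sum_{j\ge h}x^k(s_j^k)$ be the total payment from step $h$ onward.

**Lemma A.4.** $Y_1=O(H^3|S|\sqrt{|A|T}\,\iota+H^2\zeta T)$.

*Proof.* Fix $h$ and write $(s,a)=(s_h^k,a_h^k)$. Let $d_k=F_h^k-Q^*(s,a)$, which is nonnegative by Lemma A.2. The expected reward from $(s,a)$ onward is at most $Q^*(s,a)$. Hence (1) gives
$$\mathbb E\sum_kd_k\le Y_{h+1}+H\zeta T.\tag{4}$$
Now let $\langle\cdot\rangle$ and $w$ refer to the stream of $(s,a)$. The update rule and (1) give
$$\bar Q^k(s,a)-Q^*(s,a)\le\langle d\rangle_k+2H^2\sqrt\iota\,w_k+H\zeta.$$
Since $x^k(s)=U^k(s)-F_h^k=D^k(s)+\bar Q^k(s,a)-F_h^k$, it follows that
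$$x^k(s)\le D^k(s)+\big(\langle d\rangle_k-d_k\big)+2H^2\sqrt\iota\,w_k+H\zeta.$$
Sum over the $|S_h||A|$ pair streams, using Lemma A.1, Cauchy–Schwarz and (4):
$$Y_h\le(1+1/H)Y_{h+1}+\mathcal D_h+10H^2\sqrt{H\iota|S_h||A|T}+2H\zeta T.$$
Unroll from $Y_{H+1}=0$. Lemma A.3 and $\sum_h\sqrt{|S_h|}\le\sqrt{H|S|}$ give the bound. □

*Proof of Theorem 4.1.* For $k\le T'$, Lemma A.2 and (1) give
$$V^*(s_1)\le U^k(s_1)\le\mathbb E\Big[\sum_h\big(R_h^k+x^k(s_h^k)\big)\,\Big|\,\mathcal F_1^k\Big]+H\zeta.$$
Hence $\mathcal R(T)\le(1+\kappa)Y_1+H\zeta T+(1+\kappa)$, and Lemma A.4 applies. The running time is immediate. □

*Proof of Corollary 4.2.* We use the explore-then-commit conversion of Yan and Zhang. Run VGQ for $n=\lceil T^{2/3}\rceil$ episodes, at an upfront cost of at most $\kappa H|S|n$. In each later episode, commit to a uniformly chosen one of these $n$ policies and pay nothing.

An unpaid follower maximizes the common reward, so each policy earns at least as much expected reward as it did when first used. VGQ does not depend on $\kappa$. Theorem 4.1 with $\kappa=0$ therefore bounds the average shortfall in reward by $\tilde O(H^3|S|\sqrt{|A|/n})$. Multiply by $T$ and add the upfront cost. □

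## B Proofs for General-sum Games with Hidden Rewards

### B.1 Hardness Results

*Proof of Proposition 5.1.* Take a graph with $n$ vertices and independence number $\alpha$, and let $c=\min\{\kappa,1\}$. The first step leads to a uniformly random vertex $v$, where the follower names a vertex $u$.

- If $u$ is adjacent to $v$, the follower earns $1$ and play moves to a state $\bar u$.
- Otherwise the follower *stays*: the leader earns $c$ and play moves to $\bar v$.

At each state $\bar u$, the leader picks $a\in\{0,1\}$ and the follower earns $a$. All other rewards are zero.

Fix a Markov commitment and let $p_u=\pi(1\mid\bar u)$. The leader's payoff from $v$ is at most $c$, and it is positive only if the follower stays. Staying requires expected payments of at least $1+p_u-p_v$ for every neighbor $u$. Since $c\le\kappa$, the payoff is positive only if $p_v>p_u$ for all neighbors. The vertices with this property form an independent set $I$, and the total payoff is at most $c|I|/n$.

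Conversely, let $p$ be the indicator of a maximum independent set. With no payment and favorable ties, the payoff is $c\alpha/n$.

Now simulate the learner and a best-responding follower for polynomially many episodes, until the average regret is below $c/(2n)$. By Markov's inequality, a random episode has $|I|=\alpha$ with probability at least $1/2$. Hence NP = RP. □

*Proof of Proposition 5.3.* Let $r^F=0$, and let every transition be uniform over the $w$ states of the next layer. Fix the follower's tie-breaking rule. Its responses then carry no information about $r^L$. The benchmark plays the best joint action at each state and pays nothing.

Each of the $(H-1)w$ later states is thus a bandit with $K=|A||B|$ arms. It is visited at least $n=\lfloor T/w\rfloor\ge K$ times with probability at least $1/2$. Auer et al. [2002, proof of Theorem 5.1] give a prior on Bernoulli bandits under which every algorithm has expected regret $\Omega(\sqrt{Kn})$ in $n\ge K$ rounds.

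Draw these bandits independently, and condition on the sequence of states, which does not depend on the actions. The total regret is $\Omega(Hw\sqrt{Kn})=\Omega(\sqrt{H|S||A||B|T})$. □

### B.2 Eliciting the Model

A *plan* is a map $\nu:S\to A\times B$. A *bet* is a function $\phi$ from trajectories to $[0,1]$. Let $W(\nu,\phi)=\mathbb E^\nu[\sum_hr^F+\phi]$.

**Lemma B.1.** *Suppose $\nu$ and $\nu'$ have the same leader action at $s_1$. Then $W(\nu,\phi)-W(\nu',\phi')$ can be measured to within $\xi\le1/2$ in $O(\log(H/\xi))$ episodes, paying $O(H)$ in each. In particular, so can $\mathbb E^\nu\phi=W(\nu,\phi)-W(\nu,0)$.*

*Proof.* First suppose that the plans have different follower actions at $s_1$. Choose a price $t\in[-H-1,H+1]$. The leader plays the common first action, and then follows the plan that matches the follower's first action. At the end, it pays:

- $2H+2+\phi$, if the follower followed $\nu$ throughout;
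- $2H+2+\phi'+t$, if the follower followed $\nu'$ throughout;
- nothing otherwise.

Both prizes exceed $H$, so every best response follows one of the two plans. Choosing $\nu$ shows that the difference is at least $t$, and choosing $\nu'$ shows that it is at most $t$. Bisect on $t$.

If the follower actions at $s_1$ agree, compare each plan with a third plan that has the same leader action there and a different follower action. Such a plan exists because $|B|\ge2$. □

A *behavior* is a commitment together with any follower strategy. We write $\hat{\mathbb E}$ for expectation under estimated transitions $\hat P$.

**Lemma B.2.** *Let $\epsilon\le1/2$. In polynomial time and $O(|S|^2|A||B|\log(H|S|/\epsilon))$ episodes, the leader can find $\hat P$ and $\hat r:S\times A\times B\to[0,1]$ with the following property. There is $c:A\to\mathbb R$ such that, for every behavior:*

1. *the laws of the public history under $P$ and $\hat P$ are within $\epsilon$ in total variation;*
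2. $\big|\mathbb E\sum_hr^F-\hat{\mathbb E}\sum_h\hat r-\mathbb E\,c(a_1)\big|\le\epsilon$.

The term $\mathbb E\,c(a_1)$ does not depend on the follower's strategy. It cancels whenever we compare two responses to one commitment.

*Proof.* Let $\epsilon_0=\epsilon/(7H|S|)$ and $\eta=\epsilon_0/(4H|S|)$.

**Transitions:** We process the layers in order and mark some states as *known*. At each known state, we ensure that $\|\hat P(s,a,b)-P(s,a,b)\|_1\le\eta$ for all $a,b$.

For a state $s$, use dynamic programming to find a plan maximizing the $\hat P$-probability of reaching $s$ through known states only. For every behavior, this probability is within $H\eta$ of its value under $P$.

If the maximum is at least $2H\eta$, mark $s$ as known. The plan then reaches $s$ with true probability $p\ge H\eta$. For each $(a,b)$, modify the plan to play $(a,b)$ at $s$. Use Lemma B.1 to measure the probability of visiting $s$ and then $s'$, for each $s'$, to within $\xi=H\eta^2/(2|S|)$. Clip the measurements at zero and normalize them. The resulting $\ell_1$ error is at most $2|S|\xi/p\le\eta$.

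Otherwise, define $\hat P$ arbitrarily at $s$. Under any behavior, $s$ is the first unknown state visited with probability at most $3H\eta$. Coupling the two processes now bounds their total variation distance by $H\eta+3H|S|\eta\le\epsilon_0$.

**Rewards:** Fix a joint action $(a^0,b^0)$. Let $\hat d(s)$ be the largest probability of reaching $s$ under $\hat P$. Define a plan $\nu_{s,a,b}$ that attains $\hat d(s)$ through its choices in earlier layers, using the same choices for all $(a,b)$. It plays $(a,b)$ at $s$, and $(a^0,b^0)$ at all remaining states.

Using Lemma B.1, measure to within $H\epsilon_0$ the difference in follower return between:

- $\nu_{s,a,b}$ and $\nu_{s,a^0,b^0}$, for $s\ne s_1$;
- $\nu_{s_1,a,b}$ and $\nu_{s_1,a,b^0}$.

By linear programming, find $\hat r$ with values in $[0,1]$ whose differences under $\hat P$ match these measurements to within $3H\epsilon_0$. The true $r^F$ is feasible. Hence, under $\hat P$, every such difference for the reward $\Delta=r^F-\hat r$ is at most $6H\epsilon_0$ in absolute value.

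Let $Q^0,V^0$ be the value functions of always playing $(a^0,b^0)$, under $\hat P$ with reward $\Delta$. Put $c(a)=Q^0(s_1,a,b^0)$. The differences just bounded are
$$\hat d(s)\big(Q^0(s,a,b)-V^0(s)\big)\quad(s\ne s_1)\qquad\text{and}\qquad Q^0(s_1,a,b)-c(a).$$
For any behavior, telescoping gives
$$\hat{\mathbb E}\sum_h\Delta=\hat{\mathbb E}\Big[Q^0(s_1,a_1,b_1)+\sum_{h\ge2}\big(Q^0(s_h,a_h,b_h)-V^0(s_h)\big)\Big].$$
No behavior reaches $s$ with $\hat P$-probability above $\hat d(s)$. So this expression is within $6H|S|\epsilon_0$ of $\mathbb E\,c(a_1)$. Finally, $|\mathbb E\sum_hr^F-\hat{\mathbb E}\sum_hr^F|\le H\epsilon_0$, which proves the second claim. □

### B.3 Planning in the Estimated Model

Set $\delta=1/T$ and $\epsilon=1/(26H^4T^2)$. Let $\mathrm{OPT}_\ell$ be the benchmark of the true game when $r^L$ is replaced by $\ell:S\times A\times B\to[0,1]$.

**Lemma B.3.** *Given $\ell$ and the estimates of Lemma B.2, a commitment with the following guarantee can be computed in polynomial time. In the true game with leader reward $\ell$, it earns at least $\mathrm{OPT}_\ell-O((1+\kappa)H/T)$ against every best response.*

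*Proof.* **Punishment:** Define $Q^-=\hat r+\hat PV^-$ by backward induction. Here $V^-(s)$ is
$$\min_{p\in\Delta(A)}\max_b\sum_ap(a)Q^-(s,a,b),$$
rounded down to a multiple of $\delta/(2H)$. Without payment, the minimizing policy holds the follower to $V^-+\delta/2$ in the estimated model.

**The program:** An *offer* $m=(s,u,b)$ consists of a state, a promised utility $u\in\{0,\delta,\dots,H\}$ and a recommended action. The variables are $z(m,a,s',u')\ge0$, where $s'$ is in the next layer and $u'$ is the next promise. We require $u'=0$ when $s'$ is terminal. Dropping trailing arguments of $z$ means summing over them. The constraints are:

- (C1) $\sum_uz(s_1,u)=1$, and $z(s',u')=\sum_{m,a}z(m,a,s',u')$ for $s'\in S\setminus\{s_1\}$;
- (C2) $z(m,a,s')=z(m,a)\hat P(s'\mid s,a,b)$;
- (C3) $\sum_{a,s',u'}z(m,a,s',u')\big(\hat r(s,a,b)+u'\big)\le(u+\delta)z(m)$;
- (C4) $\sum_az(m,a)Q^-(s,a,b')\le u\,z(m)$ for every $b'$.

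We maximize
$$\Phi(z)=\sum_{m,a}z(m,a)\big(\ell(s,a,b)+\kappa\hat r(s,a,b)\big)-\kappa\sum_uu\,z(s_1,u).$$
This is a linear program of polynomial size.

**The program bounds the benchmark:** Take any commitment with memory and a true best response $\mu$. Payments are nonnegative, so every follower strategy $\mu'$ satisfies
$$\mathbb E^\mu\sum_hx_h\ge\mathbb E^{\mu'}\sum_hr^F-\mathbb E^\mu\sum_hr^F.$$
By Lemma B.2, the leader's payoff is therefore at most
$$\hat{\mathbb E}^\mu\sum_h(\ell+\kappa\hat r)-\kappa\max_{\mu'}\hat{\mathbb E}^{\mu'}\sum_h\hat r+(H+2\kappa)\epsilon.\tag{5}$$

Run this commitment and $\mu$ in the estimated model. Let $\tau_h$ be the public history through the signal at step $h$. Let $v(\tau_h)$ be the largest expected sum of $\hat r$ that the follower can collect from there, ignoring payments. Round it up to a multiple $u_h$ of $\delta$, and put $u_{H+1}=0$.

In layer $h$, let $z$ be the law of $(s_h,u_h,b_h,a_h,s_{h+1},u_{h+1})$. Then (C1) and (C2) hold. The Bellman inequality $v(\tau_h)\ge\hat{\mathbb E}[\hat r+v(\tau_{h+1})\mid\tau_h,b_h]$ gives (C3). Backward induction gives
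$$v(\tau_h)\ge\max_{b'}\sum_a\Pr(a_h=a\mid\tau_h)Q^-(s_h,a,b')\ge V^-(s_h).$$
Since $a_h$ and $b_h$ are independent given $\tau_h$, this yields (C4). Finally, $\hat{\mathbb E}u_1\le\max_{\mu'}\hat{\mathbb E}^{\mu'}\sum_h\hat r+\delta$. Comparing with (5),
$$\max_z\Phi(z)\ge\mathrm{OPT}_\ell-(H+2\kappa)\epsilon-\kappa\delta.\tag{6}$$

**Implementing a solution:** Let $z$ be optimal. The leader draws the first offer from $z$. At each step, it announces the offer $m=(s,u,b)$ and draws $a\sim z(\cdot\mid m)$. If the follower plays $b$, the leader pays
$$x(m)=u+\delta-\mathbb E_z[\hat r+u'\mid m],$$
which lies in $[0,H+1]$ by (C3). After seeing $s'$, it draws $u'\sim z(\cdot\mid m,a,s')$, and then draws the next recommendation from $z(\cdot\mid s',u')$.

If the follower disobeys, the leader stops paying and uses the punishment policy for the rest of the episode. It does the same after a transition of $\hat P$-probability zero. The total payment never exceeds $2H^2$.

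In the estimated model, obedient play has marginals $z$. By backward induction, obeying from an offer with promise $u$ at step $h$ is worth $u+(H-h+1)\delta$ to the follower. The leader's payoff under obedience is thus $\Phi(z)-\kappa H\delta$. By (C4), disobeying is worth at most $u+\delta/2$. So a strategy that disobeys with probability $q$ in this model loses at least $q\delta/2$ against obedience.

By Lemma B.2, the follower's true and estimated payoffs differ by at most $3H^2\epsilon$, apart from the common term $\mathbb E\,c(a_1)$. A true best response therefore has $q\le12H^2\epsilon/\delta$. Its law of play in the true game is within $q+\epsilon\le1/(2H^2T)$, in total variation, of obedient play in the estimated model.

The leader's total lies in an interval of length at most $2(1+\kappa)H^2$. Its true payoff is hence at least $\Phi(z)-\kappa H\delta-(1+\kappa)/T$. Combine this with (6). □

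### B.4 Proof of Theorem 5.2

The first phase lasts $O(|S|^2|A||B|\iota')$ episodes, each with regret $O((1+\kappa)H)$. This gives the second term of the bound.

In a later episode $k$, consider a triple with $N$ earlier visits. If $N=0$, set $\ell^k=1$. Otherwise, add $2\sigma\sqrt{\iota'/N}$ to its empirical mean reward, round up to a multiple of $1/T$, and cap at $1$. By the sub-Gaussian tail bound, with probability at least $1-(HT)^{-2}$, all visited triples satisfy
$$r^L\le\ell^k\le r^L+4\sigma\sqrt{\iota'/N}+1/T$$
in all episodes. The failure event contributes $O(1+\kappa)$ to the regret.

The follower's best responses do not depend on the leader's reward. So $\ell^k\ge r^L$ implies $\mathrm{OPT}_{\ell^k}\ge\mathrm{OPT}$. By Lemma B.3, the regret of episode $k$ is then at most
$$\mathbb E\sum_h(\ell^k-r^L)(s_h^k,a_h^k,b_h^k)+O\big((1+\kappa)H/T\big).$$
Each triple is visited at most once per episode, and there are at most $HT$ visits in total. First visits contribute at most $|S||A||B|$, and the terms of order $1/T$ contribute $O((1+\kappa)H)$. By Cauchy–Schwarz, the remaining terms sum to $O(\sigma\sqrt{H|S||A||B|T\iota'})$. Lemmas B.2 and B.3 give the running time. □
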